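# A Converse to the Basic Theorem of Complementarity for Affine Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic theorem of complementarity associates connected sets of stationary points, called Browder sets, with a family of compact convex sets that expands continuously from the origin. We ask which solutions lie on a Browder set when the family may be chosen freely. For an affine mapping $f$ on a polyhedral cone $K$, they are exactly the solutions in the connected component of the origin in $\{x\in K:\langle f(x),x\rangle\le 0\}$. This criterion fails for nonlinear mappings. For linear complementarity problems with a nondegenerate matrix and almost every constant vector, each such solution can be reached along an arc without branching. Deciding whether a linear complementarity problem has a bounded Browder set for some family exhausting the orthant is PSPACE-complete, even when its solution is unique and known.

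## 0. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $[x,w]$ for a line segment, and $e_i$ for the unit coordinate vectors. For a cone $K$, let $K^*=\{y:\langle y,x\rangle\ge0,\ \forall x\in K\}$. Continuity of a family of compact sets refers to the Hausdorff metric. In estimates, $c$ and $C$ are positive constants that may change from line to line.

## 1. Introduction

Let $K\subset\mathbf R^n$ be a closed convex set containing $0$, and let $F:K\to\mathbf R^n$ be a point-to-set mapping. A point $x\in K$ solves the *generalized variational inequality problem* $GVIP(F,K)$ if some $y\in F(x)$ satisfies
$$\langle y,w-x\rangle\ge0,\quad\forall w\in K.$$
When $K$ is a cone, this is the complementarity condition $y\in K^*$, $\langle y,x\rangle=0$. The case $K=\mathbf R^n_+$, $F(x)=\{Mx+q\}$ is the *linear complementarity problem* $LCP(q,M)$.

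An *exhaustion* of $K$ is a continuous isotone (increasing) family $D(t)$, $t\ge0$, of compact convex sets with $D(0)=\{0\}$ and union $K$. Let $S(t)$ be the solution set of $GVIP(F,D(t))$, and let $X=\bigcup_tS(t)$. A *Browder set* is a closed connected subset of $X$ that meets every $S(t)$. In particular, it contains $0$.

The basic theorem of complementarity asserts that Browder sets exist. Eaves [6], extending Lemke [12], proved it for continuous functions and expanding simplices. Kojima [11] allowed general families $D$. Yao [15] treated upper continuous, uniformly compact mappings with contractible values, as well as variational-like inequalities. A bounded Browder set contains a solution [15, Theorem 3.1], and existence theorems follow by fixing $D$ and imposing conditions on $F$. See [8], [11] and [15].

We ask the converse question: *which solutions lie on a Browder set for some exhaustion?* Since $0\in D(t)$, every Browder set of a single-valued mapping $f$ lies in
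$$\Omega=\{x\in K:\langle f(x),x\rangle\le0\},$$
and hence in the component $\Omega_0$ of $\Omega$ containing $0$. Our main result is that this is the only obstruction when $f$ is affine and $K$ is a polyhedral cone. Our exhaustions are built from the solution, so the result determines the scope of the method and is not an algorithm.

We know of no earlier converse of this kind. It is known that some solutions elude Lemke's algorithm; see Adler, Cottle and Pang [1]. Goldberg, Papadimitriou and Savani [7] proved that computing the outcomes of several particular homotopy methods is PSPACE-complete. Here the homotopy ranges over all convex exhaustions.

Section 2 describes bounded Browder sets by an ordering property. Its idea is that of Richter [14] in revealed preference theory. It is closely related to cyclic quasimonotonicity [4] and to the quasi-convex Rockafellar theorem of De Pascale and Pegon [5]. Those results start from an acyclic set, whereas our task is to construct a connected one joining $0$ to a given solution. This is done in Section 3. In Section 4 we remove branching under a strictness assumption. Section 5 gives examples and the complexity result.

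## 2. Bounded Browder Sets of the GVIP

In this section $F$ has nonempty values, has a closed graph, and is locally bounded. We note that a continuous isotone family of compact convex subsets of $K$, defined on $[0,t_1]$ and starting at $\{0\}$, extends to an exhaustion by
$$D(t)=\operatorname{conv}\big(D(t_1)\cup\{x\in K:\|x\|\le t-t_1\}\big),\quad t\ge t_1. \tag{1}$$

**Lemma 2.1.** *Let $D$ be an exhaustion, and let $S\subset X$ be compact and connected with $0\in S$. Then $S$ is a Browder set if and only if it contains a solution of $GVIP(F,K)$.*

**Proof.** If $x_k\in S\cap S(k)$ for $k=1,2,\dots$, then any cluster point is a solution, as in [15, Theorem 3.1].

Conversely, fix $t$ and consider the closed sets
$$S\cap D(t),\qquad \{x\in S:\exists y\in F(x)\text{ with }\langle y,w-x\rangle\ge0,\ \forall w\in D(t)\}.$$
They cover $S$, because a point of $S\cap S(t')$ is in the first if $t'\le t$ and in the second if $t'\ge t$. The first contains $0$, and the second contains the solution. Hence they intersect, and a common point belongs to $S(t)$. $\square$

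Call $S\subset K$ *ranked* if there are a linear order $\preceq$ on $S$ and vectors $y_x\in F(x)$, $x\in S$, such that $\langle y_x,w-x\rangle\ge0$ for $w=0$ and for every $w\preceq x$.

**Theorem 2.2.** *A compact connected set $S\subset K$ is a Browder set for some exhaustion if and only if it is ranked and contains both $0$ and a solution.*

**Proof.** Given a Browder set, choose $t(x)$ with $x\in S(t(x))$. Order the points by $t(x)$, breaking ties lexicographically. This ranks $S$, and Lemma 2.1 supplies a solution.

Conversely, let $A_x$ be the closed convex hull of $\{0\}\cup\{w:w\preceq x\}$. Then $x$ solves $GVIP(F,A_x)$. The sets $A_x$, together with $\{0\}$ and $\operatorname{conv}S$, form a chain under inclusion. Its Hausdorff closure is a compact chain.

Mean width is continuous, strictly increasing under inclusion, and linear under Minkowski combinations. Index the closed chain by mean width, and fill each gap in the index set by Minkowski interpolation. This gives an isotone family in which $D(t)$ has mean width $t$. Its one-sided limits at $t$ are comparable with $D(t)$ and have the same mean width, so the family is continuous. Extend it by (1) and apply Lemma 2.1. $\square$

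## 3. The Main Result

From now on, $K$ is a closed convex cone and $f(x)=Mx+q$. After projecting $f$ onto the linear span of $K$, we may assume that $K$ has interior points. Put
$$a(x,w)=-\langle Mx,w\rangle,\qquad Q(x)=a(x,x),\qquad B(x,w)=a(x,w)+a(w,x),$$
$$h(x,w)=\langle f(x),w-x\rangle=\langle q,w-x\rangle+Q(x)-a(x,w).$$
We say that $x$ *accepts* $w$ if $h(x,w)\ge0$. The function $h$ is affine in $w$, and
$$h(x,w)+h(w,x)=Q(x-w). \tag{2}$$
A solution $z$ satisfies
$$Q(z)=\langle q,z\rangle,\qquad a(z,w)\le\langle q,w\rangle,\quad\forall w\in K. \tag{3}$$

Let $P=\{x\in K:Q(x)>0\}$. If $Q(z)>0$, let $P_z$ be the component of $P$ containing $z$. It is open in $K$, polygonally connected, and invariant under positive scaling.

The difficult solutions are those with $\langle q,z\rangle>0$. We shall send one curve outward from $0$ and another outward from $z$, and make them meet far away. The first two lemmas start the curve from $0$.

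**Lemma 3.1.** *Let $K$ be polyhedral, and let $z\in\Omega_0$ be a solution with $\langle q,z\rangle>0$. If $\langle q,\cdot\rangle>0$ on $P_z$, then there are $x_0\in\overline{P_z}$ and $w\in P_z$ such that*
$$\langle q,x_0\rangle=Q(x_0)=0,\qquad B(x_0,w)>0. \tag{4}$$

**Proof.** The set $\Omega_0\cap P_z$ is open in $\Omega_0$, contains $z$, and omits $0$. It is therefore not closed. Choose a sequence $x_k$ in it converging to a point outside $P_z$. Then
$$0<s_k:=\langle q,x_k\rangle\le Q(x_k)\to0.$$

Let $\Pi$ be the intersection of $K$ with a cube containing the sequence. Among the maximizers of $Q$ on $\overline{P_z}\cap\Pi\cap\{\langle q,\cdot\rangle=s_k\}$, choose $y_k$ of largest norm. Then $Q(y_k)\ge s_k$, so $y_k\in P_z$. Passing to a subsequence, we may assume that the $s_k$ are distinct and that all $y_k$ lie in the relative interior of one face $\Phi$ of $\Pi$.

Let $V$ be the space of directions of $\Phi$ orthogonal to $q$. Local maximality gives $B(y_k,v)=0$ and $Q(v)\le0$ for $v\in V$. If $Q(v)=0$ with $v\ne0$, then $y_k\pm\epsilon v$ are both maximizers for small $\epsilon$, contrary to the choice of $y_k$. So $Q$ is negative definite on $V$.

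Consequently the linear conditions
$$y\in\operatorname{aff}\Phi,\qquad \langle q,y\rangle=s,\qquad B(y,v)=0\quad(v\in V)$$
have at most one solution for each $s$. The line through $y_1$ and $y_2$ supplies one. Thus $y_k=x_0+s_kv_0$ for fixed vectors $x_0,v_0$. In the limit, $x_0\in\overline{P_z}$ and $\langle q,x_0\rangle=0$. Hence $x_0\notin P_z$ and $Q(x_0)=0$. Now
$$s_k\le Q(y_k)=s_kB(x_0,v_0)+s_k^2Q(v_0)$$
gives $B(x_0,v_0)\ge1$. Take $w=y_1$. $\square$

**Lemma 3.2.** *Let $x_0\in K$ and $w\in P$ satisfy (4) and $\langle q,w\rangle>0$. Put*
$$g=\frac{\langle q,w\rangle}{B(x_0,w)}\,x_0.$$
*Suppose $u\in\Omega$ is a nonnegative combination of $x_0$ and $w$ in which $w$ has a positive coefficient. Then $\operatorname{conv}\{0,g,u\}$ contains a ranked polygonal path from $0$ to $u$.*

**Proof.** Use coordinates $x=\xi x_0+\eta w$ with $\xi,\eta\ge0$. Then
$$h(x,0)=\eta\big(\xi B(x_0,w)+\eta Q(w)-\langle q,w\rangle\big).$$
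The second factor vanishes on a line through $g$, which meets $[0,u]$ at a point $y$. We use the path $[0,g]\cup[g,y]\cup[y,u]$. All its points accept $0$, and each $x\in[y,u]$ accepts $[0,x]$.

Put $b=a(w,x_0)$. Then $\langle f(x),x_0\rangle=-b\eta$. For $x'=\xi'x_0+\eta'w$, direct calculation gives
$$h(x,x')=\begin{cases}b(\xi\eta'-\eta\xi'),&x\in[g,y],\\ \eta'\langle f(x),w\rangle,&x\in[0,g].\end{cases}$$
On $[0,g]$, the affine function $\langle f(x),w\rangle$ is positive at $0$ and has the sign of $b$ at $g$.

If $b\ge0$, order the path by going first from $y$ to $u$, then from $y$ to $g$, and then along $[0,g]$. If $b<0$, go first along $[0,g]$, then from $g$ to $y$, and then from $y$ to $u$. Shared endpoints keep their first position.

In the second case, $h(x,g)\ge h(x,0)\ge0$ on $[y,u]$, so these points accept $\operatorname{conv}\{0,g,y\}$. The displayed formula gives the remaining inequalities in both cases. $\square$

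The next lemma is the main construction.

**Lemma 3.3.** *Let $z$ be a solution with $Q(z)>0$. Suppose $u\in P_z$ and $g\in K$ satisfy*
$$\begin{aligned}&a(z,w)<Q(z)&&\text{for }w\in\{0,g,u\},\\ &a(u,w)<Q(u),\quad h(u,w)>0&&\text{for }w\in\{0,g,z\}.\end{aligned} \tag{5}$$
*Then there are $1<T_0<T_1<T$ and Lipschitz curves $\alpha,\beta:[1,T]\to K$, with $\alpha(1)=u$, $\beta(1)=z$ and $\alpha(T)=\beta(T)$, having the following properties.*

*(a) For $1\le s\le t\le T$ and $w\in\{\alpha(s),\beta(s)\}$,*
$$h(\alpha(t),w)\ge c(t-s),\qquad h(\beta(t),w)\ge c(t-1)(t-s).$$
*For $w\in\{0,g\}$, we have $h(\alpha(t),w)\ge c$ and $h(\beta(t),w)\ge c(t-1)$.*

*(b) $h(\alpha(t),\beta(t))>0$ for $t<T$, and $h(\beta(t),\alpha(t))>0$ for $1<t<T_1$.*

*(c) On $[T_0,T]$ there is a Lipschitz vector function $d$ with*
$$\langle f(\beta),d\rangle=0,\qquad Q(d)>0,\qquad \alpha\in\operatorname{span}\{\beta,d\}.$$
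*On $[T_1,T]$ we have $\alpha=\beta+\gamma d$, where $\gamma(t)\ge c(T-t)$.*

*(d) $K$ contains the ball of radius $c(t-1)^2$ about $\beta(t)$. If $a(z,u)<0$, then $f(\beta(t))^\perp$ meets $P$ for every $t\in(1,T]$.*

**Proof.** *Step 1: moving outward.* Choose a small $\omega\in\operatorname{int}K$ and put $z'=z+\omega$. We may assume that $[z,z']\subset P_z$ and that (5) also holds with $z'$ in place of $z$. For all $t\ge1$, define
$$b(t)=z+(1-1/t)^2\omega,\qquad \beta(t)=t\,b(t).$$
With $m(t)=z+(1-1/t)\omega$, we have $\beta(t)=z+(t-1)m(t)$. Hence
$$h(\beta(t),x)=\langle f(z),x-\beta(t)\rangle+(t-1)\,a(m(t),\beta(t)-x). \tag{6}$$
Recall that $f(z)\in K^*$ and $\langle f(z),z\rangle=0$. For $w\in\{0,g,u\}$, (6) gives
$$h(\beta(t),tw)\ge t(t-1)\big(Q(z)-a(z,w)-C\|\omega\|\big).$$
For $1\le s\le t$, we have $\beta(t)-\beta(s)=(t-s)(z+\rho\omega)$, where $0\le\rho=1-1/(st)\le\min\{1,2(t-1)\}$. So (6) also gives
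$$h(\beta(t),\beta(s))\ge(t-1)(t-s)\big(Q(z)-C\|\omega\|\big).$$
Fix $\omega$ so small that the last factors in both estimates are positive.

The first assertion of (d) is clear. If $a(z,u)<0$, we also arrange that $a(z',u)<0$. Then, for $t>1$,
$$\langle f(\beta(t)),u\rangle=\langle f(z),u\rangle-(t-1)a(m(t),u)>0>\langle f(\beta(t)),\beta(t)\rangle.$$
Both $u$ and $\beta(t)$ lie in the connected set $P_z$, so (d) follows.

For $t\ge1$ and $w\in\{0,g,z,z'\}$,
$$h(tu,tw)=t\big[h(u,w)+(t-1)(Q(u)-a(u,w))\big]\ge ct^2.$$
Also $h(tu,su)=(1-s/t)h(tu,0)$. Put $\alpha(t)=tu$ on $[1,R]$, with $R$ to be chosen. Since $\beta(s)\in t\operatorname{conv}\{0,z,z'\}$ for $s\le t$, taking convex combinations proves (a) and (b) for $t\le R$.

*Step 2: a path of directions.* Call $v\in P$ *separated* if
$$a(z',v)<Q(z'),\qquad a(v,z')<Q(v).$$
For $v\in P$, the numbers $\lambda>0$ for which $\lambda v$ is separated form an open interval. This interval is empty exactly when
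$$a(z',v)\ge0,\qquad a(z',v)\,a(v,z')\ge Q(z')Q(v). \tag{7}$$
Condition (7) is closed in $P$, fails at $u$, and holds at $z'$. Wherever it holds, both cross terms $a(z',v)$ and $a(v,z')$ are positive.

Follow a polygonal path in $P$ from $u$ to $z'$. Stop shortly before (7) first holds, at a point where both cross terms are positive. A partition of unity selects a scaling factor from the above intervals along this path. We obtain a Lipschitz path $v(r)$, $0\le r\le1$, of separated vectors with $v(0)=u$.

Now increase the scale of $v(1)$ to the right endpoint of its interval. The resulting vector $\bar v$ satisfies
$$a(z',\bar v)=Q(z'),\qquad 0<a(\bar v,z')<Q(\bar v).$$
It follows that $[\bar v,z']\subset P$ and
$$Q(\bar v-z')=Q(\bar v)-a(\bar v,z')>0.$$
Extend the path by $v(r)=\lambda(r)\bar v$ on $[1,2]$, where $\lambda$ increases linearly to $1$, and by $v(r)=z'+(3-r)(\bar v-z')$ on $[2,3]$.

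*Step 3: turning slowly.* We shall choose $L>0$ first, and then $R$ large depending on $L$. For $t\ge R$ write $t=R\exp(Lr)$, and let $T_0,T_1,T$ correspond to $r=1,2,3$. Put
$$\mu(t)=\frac{\langle f(\beta(t)),b(t)\rangle}{\langle f(\beta(t)),\bar v\rangle},\qquad d(t)=\mu(t)\bar v-b(t).$$
Both $b$ and $\mu$ are smooth functions of $1/t$ near $0$, with values $z'$ and $1$ at $0$. Thus, for large $R$, we have $\langle f(\beta),d\rangle=0$ and $Q(d)>0$. Define
$$\frac{\alpha(t)}t=\begin{cases}(1+r(\mu-1))\,v(r),&0\le r\le1,\\ \mu\,v(r),&1\le r\le2,\\ b+(3-r)d,&2\le r\le3.\end{cases}$$
This curve lies in $K$ and ends at $\beta(T)$. On the second piece $\alpha=\lambda(r)(\beta+td)$, and on the third $\alpha=\beta+L^{-1}t\log(T/t)\,d$. This proves (c).

As $R\to\infty$ with $L$ fixed, the functions $\alpha/t-v$ and $b-z'$ of $r\in[0,3]$ tend to zero uniformly, and so do their Lipschitz constants. Hence there are $c_0,C_0>0$, independent of $L$, such that for all sufficiently large $R$ the function $\alpha/t$ is $C_0$-Lipschitz in $r$ and
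$$h(x,0)\ge c_0t^2,\qquad\|f(x)\|\le C_0t\qquad\text{for }x\in\{\alpha(t),\beta(t)\},\ R\le t\le T. \tag{8}$$
For large $R$, this gives the part of (a) concerning $0$ and $g$.

We next prove (b). For $r\in[0,2]$, the quantity $t^{-2}h(\alpha,\beta)$ converges uniformly to $Q(v)-a(v,z')>0$. For $r\in[0,1]$, the quantity $t^{-2}h(\beta,\alpha)$ converges uniformly to $Q(z')-a(z',v)>0$. For $r\in[1,2]$,
$$h(\beta,\alpha)=(1-\lambda(r))\,h(\beta,0).$$
For $r\in[2,3]$ we have $h(\beta,\alpha)=0$, so (2) gives $h(\alpha,\beta)=t^2(3-r)^2Q(d)$. This proves (b), and shows that $\alpha(t)$ and $\beta(t)$ always accept each other.

Finally, let $y$ be either curve, and let $R\le t\le T$ and $1\le s\le t$. For large $R$,
$$\|y(s)-(s/t)y(t)\|\le C_0(t-s)/L.$$
For $\alpha$, this follows from $s\log(t/s)\le t-s$. For $\beta$, it follows from $s\|b(s)-b(t)\|\le2\|\omega\|(t-s)/t$. If $x\in\{\alpha(t),\beta(t)\}$, then (8) yields
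$$\begin{aligned}h(x,y(s))&\ge\frac st\,h(x,y(t))+\Big(1-\frac st\Big)h(x,0)-\frac{C_0^2}L\,t(t-s)\\&\ge\Big(c_0-\frac{C_0^2}L\Big)t(t-s).\end{aligned}$$
The choice $L=2C_0^2/c_0$ completes the proof of (a). $\square$

**Theorem 3.4.** (Converse to the basic theorem) *Let $K$ be a polyhedral cone, let $f$ be affine, and let $z$ solve the complementarity problem. The following are equivalent:*

*(i) $z$ lies on a Browder set for some exhaustion of $K$;*

*(ii) $z$ lies on a bounded Browder set for some exhaustion of $K$;*

*(iii) $z\in\Omega_0$.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) as noted in Section 1. Assume (iii). By Theorem 2.2, it suffices to join $0$ to $z$ by a ranked compact connected set.

If $\langle q,z\rangle\le0$, use $[0,z]$ ordered outward, since $\langle f(sz),z\rangle=(1-s)\langle q,z\rangle\le0$ for $0\le s\le1$.

Now let $\langle q,z\rangle>0$. Suppose we have $u\in P_z$ and $g\in K$ satisfying (5), and a ranked path $G\subset\operatorname{conv}\{0,g,u\}$ from $0$ to $u$. Add to $G$ the two curves of Lemma 3.3. List $G$ first, and then the remaining points in order of the first time at which they occur, breaking ties arbitrarily. By Lemma 3.3(a), a curve point accepts $0$, $g$, $u$, and all curve points of equal or earlier time. So the union is ranked. It remains to provide $u$, $g$ and $G$.

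*Case 1: some $u\in P_z$ has $\langle q,u\rangle\le0$.* By (3), $a(z,u)\le0$. After replacing $u$ by a large multiple, (5) holds with $g=0$. Take $G=[0,u]$ ordered outward, since $\langle f(su),u\rangle\le0$ for $s\ge0$.

*Case 2: $\langle q,\cdot\rangle>0$ on $P_z$.* Take $x_0,w$ from Lemma 3.1. If $B(x_0,z)>0$, then Lemma 3.2, with both $w$ and $u$ replaced by $z$, already gives a ranked path from $0$ to $z$.

So assume $B(x_0,z)\le0$. Define $g$ as in Lemma 3.2, and put $u=\lambda(x_0+\epsilon w)$ with $\lambda,\epsilon>0$. Then $u\in P_z$, because $Q>0$ on $[x_0,w]\setminus\{x_0\}$. By (3), $a(z,x_0)\le0$. Since $\langle q,u\rangle>0$ and $\langle q,g\rangle=0$, condition (5) follows from
$$a(z,u)<Q(z),\qquad Q(u)>\langle q,u\rangle+a(u,v)\quad\text{for }v\in\{0,g,z\}. \tag{9}$$

If $a(z,x_0)<0$, choose $\epsilon$ so small that $a(z,u)<0$, and then choose $\lambda$ large.

If $a(z,x_0)=0$, then $a(x_0,v)\le0$ for $v\in\{0,g,z\}$. Thus
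$$\langle q,u\rangle+a(u,v)\le C\lambda\epsilon,\qquad Q(u)\ge\lambda^2\epsilon B(x_0,w),$$
with $C$ independent of $\lambda$ and $\epsilon$. Choose $\lambda>C/B(x_0,w)$. Then choose $\epsilon$ so small that $a(z,u)=\lambda\epsilon\,a(z,w)<Q(z)$.

In both subcases (9) holds, and Lemma 3.2 supplies $G$. $\square$

**Remarks.**

(i) The set $\Omega_0$ depends only on $K$, $q$ and the symmetric part of $M$.

(ii) The theorem fails for nonlinear $f$. Let $K=\mathbf R^2$ and $z=-e_2$. Let $\Gamma$ consist of $[0,e_1]$ and the arc of the unit circle with angles in $[0,3\pi/2]$. Put
$$f(x)=\operatorname{dist}(x,\Gamma)\,x+\|x-z\|\,(-x_2,x_1).$$
Then $z$ is a solution and $\Omega_0=\Omega=\Gamma$. A Browder set containing $z$ would equal $\Gamma$. But each of the points at angles $0$, $2\pi/3$, $4\pi/3$ fails to accept its cyclic predecessor, so $\Gamma$ is not ranked.

## 4. Browder Sets without Branching

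In Theorem 3.4, other parts of $X$ may branch off before $z$ is reached. Under a strictness assumption this can be prevented. The cone need not be polyhedral here.

**Theorem 4.1.** *Let $f$ be affine on a closed convex cone $K$, and let $z$ be a solution. Suppose either that $\langle q,z\rangle<0$, or that $\langle q,z\rangle>0$ and $\langle q,u\rangle<0$ for some $u\in P_z$. Then there are an exhaustion and a simple arc $\Gamma$ from $0$ to $z$ such that*

*(i) $\Gamma$ is a Browder set whose only solution is $z$;*

*(ii) $\Gamma\setminus\{z\}$ is open in $X$;*

*(iii) every Browder set contains $\Gamma$.*

**Proof.** Statements (i) and (ii) imply (iii). Indeed, suppose a Browder set $S$ omits a point $y\in\Gamma\setminus\{z\}$. The part of $\Gamma$ before $y$ meets $S$ in a nonempty subset that is open and closed in $S$. So it contains $S$, contrary to Lemma 2.1. Thus $S\supset\Gamma\setminus\{z\}$, and $z\in S$ by closedness.

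If $\langle q,z\rangle<0$, take $D(t)=[0,tz]$ for $t\le1$ and extend by (1). Then $S(t)=\{tz\}$ for $t\le1$. Points near $sz$, where $s<1$, do not accept $z$ and so belong to no $S(t)$ with $t\ge1$. Hence $\Gamma=[0,z]$ works.

In the other case, (3) gives $a(z,u)<0$. Scale $u$ so that (5) holds with $g=0$, and apply Lemma 3.3. We shall make $\alpha(t)$ a vertex of $D(t)$ and place $\beta(t)$ on a short edge.

*Step 1: the edges.* We first extend $d$ to a locally Lipschitz function on $(1,T]$, keeping $\langle f(\beta),d\rangle=0$ and $Q(d)>0$. Let $\pi_t$ be the orthogonal projection onto $f(\beta(t))^\perp$. By Lemma 3.3(d) and compactness, there are $T_0=t_0>t_1>\cdots\to1$ and vectors $w_j$ with $Q(\pi_tw_j)>0$ on $[t_{j+1},t_j]$.

Given $d(t_j)$, choose the sign of $w_j$ so that $B(d(t_j),\pi_{t_j}w_j)\ge0$. Then $Q>0$ on the segment between these two vectors. On $[t_{j+1},t_j]$, put
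$$d(t)=\pi_t\big((1-\chi(t))d(t_j)+\chi(t)w_j\big).$$
Here $\chi(t_j)=0$, and as $t$ decreases, $\chi$ rises linearly to $1$ over a sufficiently short interval and then stays at $1$. This gives the extension.

Let $N(t)$ be a positive nonincreasing bound for both $\|d\|$ and the Lipschitz constant of $d$ on $[t,T]$. For small $\delta>0$, put $\sigma(1)=0$ and
$$\sigma(t)=\delta(t-1)\Big(\int_1^t\frac{ds}{N(s)}\Big)d(t),\qquad \beta^-=\beta-\sigma,\qquad\beta^+=\beta+(T-t)\sigma.$$
Then $\|\sigma(t)\|\le\delta(t-1)^2$, and $\sigma$ is $C\delta$-Lipschitz with $C$ independent of $\delta$. By Lemma 3.3(d), $\beta^\pm(t)\in K$ for small $\delta$.

Extend $\alpha$ by $\alpha(t)=tu$ on $[0,1]$, and define
$$D(t)=\begin{cases}t\operatorname{conv}\{0,u,z\},&0\le t\le1,\\ \operatorname{conv}\{0,\alpha(s),\beta^-(s),\beta^+(s):1\le s\le t\},&1\le t\le T.\end{cases}$$
Put $p=\alpha(T)=\beta(T)$ and $p_\kappa=(1+\kappa)\beta^-(T)$. Choose $\kappa_0>0$ with $Q(p_\kappa-p)>0$ for $0\le\kappa\le\kappa_0$. On this range, set
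$$D(T+\kappa)=\operatorname{conv}(D(T)\cup\{p_\kappa\}).$$
Then extend by (1). Let $\Gamma=\alpha([0,T])\cup\beta([1,T])$.

*Step 2: estimates.* For small $\delta$ and $1\le s\le t\le T$, we claim that
$$h(\beta(t),\beta^\pm(s))\ge c(t-1)(t-s),\qquad h(\alpha(t),\beta^\pm(s))\ge\tfrac12h(\alpha(t),\beta(s)). \tag{10}$$
The first inequality follows from Lemma 3.3(a) and
$$|\langle f(\beta(t)),\sigma(s)\rangle|=|\langle f(\beta(t))-f(\beta(s)),\sigma(s)\rangle|\le C\delta(t-s)(t-1)^2.$$
The second holds for $t\le T_1$ because $h(\alpha(t),\beta(s))$ has a positive minimum on that range.

For $T_1\le t<T$, Lemma 3.3(c) gives $\beta^\pm(t)-\beta(t)=\lambda^\pm(\alpha(t)-\beta(t))$, with $\lambda^-<0<\lambda^+\le C\delta$. Therefore
$$h(\alpha(t),\beta^\pm(s))\ge h(\alpha(t),\beta(s))-C\delta\big[(t-s)+h(\alpha(t),\beta(t))\big].$$
By Lemma 3.3(a) and the Lipschitz continuity of $\beta$, the bracket is at most $Ch(\alpha(t),\beta(s))$. This proves (10), the case $t=T$ following by continuity.

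For $t\le1$ and $w\in\{0,z\}$, we also have
$$h(tu,tw)=t\big[\langle q,w-u\rangle+t(Q(u)-a(u,w))\big]\ge t|\langle q,u\rangle|. \tag{11}$$
Thus $\alpha(t)$ and $\beta(t)$ belong to $S(t)$ wherever they are defined. By Lemma 2.1, $\Gamma$ is a Browder set.

Let $\ell(t)=\beta(t)+\mathbf Rd(t)$. For $t\ge T_1$, let $E(t)=[\beta^-(t),\alpha(t)]\subset\ell(t)$. This segment contains $\beta^+(t)$ when $\delta$ is small. The following bounds hold for all $w\in D(t)$, with $c$ uniform on compact subsets of the indicated ranges:
$$h(\alpha(t),w)\ge c\|w-\alpha(t)\|,\qquad 0\le t<T, \tag{12}$$
$$h(\beta(t),w)\ge c\operatorname{dist}(w,\ell(t)),\qquad 1<t<T, \tag{13}$$
$$h(\beta(t),w)\ge c\operatorname{dist}(w,E(t)),\qquad T_1\le t\le T. \tag{14}$$

By convexity, it suffices to check the points generating $D(t)$. For these, the bounds follow from (10), (11), Lemma 3.3(a),(b) and Lipschitz continuity, except for $w=\alpha(s)$ in (13). For that case we show
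$$\operatorname{dist}(\alpha(t),\ell(t))\le Ch(\beta(t),\alpha(t)).$$
For $t\le T_0$, this follows from Lemma 3.3(b) and compactness. For $t\ge T_0$, write $\alpha=\lambda\beta+\lambda'd$. Then $h(\beta,\alpha)=(1-\lambda)h(\beta,0)$, while the distance is at most $(1-\lambda)\|\beta\|$. Replacing $\alpha(t)$ by $\alpha(s)$ changes each side by at most $C(t-s)\le Ch(\beta(t),\alpha(s))$. This proves (13).

*Step 3: the time parameter.* Let $x=y(t)$, where either $y=\alpha$ and $0\le t\le T$, or $y=\beta$ and $1<t\le T$.

If $t'<t$, the estimates above give $h(x,\cdot)>0$ on $D(t')$, so $x\notin D(t')$.

If $t'>t$, then $D(t')$ contains a point that $x$ does not accept. For $t<T$ and $s$ slightly larger than $t$, (2) gives
$$h(x,y(s))\le-c(s-t)+C(s-t)^2<0.$$
For $t=T$, use $h(p,p_\kappa)=-\kappa h(p,0)<0$.

In particular, $x$ is not a solution. With Lemma 3.3(b), these facts show that $\Gamma$ is a simple arc and prove (i). They also show that $x_k\in S(t_k)$ and $x_k\to x$ imply $t_k\to t$.

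*Step 4: absence of branches.* For such a sequence, we show that $x_k\in\Gamma$ for large $k$.

First suppose $t_k\le T$. Apply (12) at time $t_k$ if $x=\alpha(t)\ne p$, apply (13) if $x=\beta(t)\ne p$, and apply (14) if $x=p$. Let $\xi_k$ be the first argument of $h$ in that bound. Let $x_k'$ be the nearest point to $x_k$ in the corresponding set $\{\alpha(t_k)\}$, $\ell(t_k)$ or $E(t_k)$.

For large $k$, we have $x_k'\in D(t_k)$. In the case of the line, this holds because $x_k'$ lies strictly between $\beta^-(t_k)$ and $\beta^+(t_k)$. Since $h(\xi_k,x_k')=0$,
$$0\le\langle f(x_k),x_k'-x_k\rangle\le-\big(c-\|M\|\,\|x_k-\xi_k\|\big)\|x_k'-x_k\|.$$
Hence $x_k=x_k'$ for large $k$. Therefore either $x_k=\alpha(t_k)$, or $x_k$ is interior to a segment of $\ell(t_k)$ contained in $D(t_k)$. In the latter case $\langle f(x_k),d(t_k)\rangle=0$. The identity $\langle f(\beta+\lambda d),d\rangle=-\lambda Q(d)$ then gives $x_k=\beta(t_k)$.

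It remains to exclude points $x'\in S(T+\kappa)$ near $p$, for $0<\kappa\le\kappa_0$. Write $x'=(1-\lambda)w+\lambda p_\kappa$, with $w\in D(T)$ and $\lambda<1$. The point $x'$ minimizes $\langle f(x'),\cdot\rangle$ on $D(T+\kappa)$. By (14), replacing $w$ by its nearest point in $E(T)=[p_0,p]$ would lower this functional unless $w\in E(T)$.

Thus $x'$ is a convex combination of $p$, $p_0$ and $p_\kappa$. The weight of $p_0$ is zero, since $\langle f(x'),p_\kappa-p_0\rangle=\kappa\langle f(x'),p_0\rangle<0$ for $x'$ near $p$. So $x'=p+\lambda(p_\kappa-p)$ with $\lambda<1$. But
$$\langle f(x'),p_\kappa-p\rangle=-\kappa h(p,0)-\lambda Q(p_\kappa-p)<0,$$
which contradicts minimality. This proves (ii). $\square$

A matrix is *nondegenerate* if all its principal minors are nonzero.

**Corollary 4.2.** *Let $M$ be nondegenerate. For almost every $q$, the conclusion of Theorem 4.1 holds for each nonzero solution of $LCP(q,M)$ in $\Omega_0$.*

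**Proof.** A solution with nonempty support $I$ satisfies $\langle q,z\rangle=-\langle q_I,M_{II}^{-1}q_I\rangle$. This quadratic form is not identically zero, because $M_{II}$ has nonzero diagonal and so is not skew-symmetric. Thus $\langle q,z\rangle\ne0$ outside a null set of vectors $q$.

Suppose $z\in\Omega_0$, $\langle q,z\rangle>0$, and the hypothesis of Theorem 4.1 fails. Then $q\in(P_z)^*$. Either $\langle q,\cdot\rangle$ vanishes somewhere on $P_z$, or Lemma 3.1 applies. In both cases it vanishes at a nonzero point of $\overline{P_z}$. So $q$ lies on the boundary of the convex cone $(P_z)^*$, which is a null set. Finally, $P$ does not depend on $q$ and has at most countably many components. $\square$

## 5. Application to the LCP

**Example 5.1.** Let
$$M=\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\2\end{pmatrix}.$$
Feasibility forces $x_2>0$. Complementarity then gives $x_2=2+2x_1$ and $f_1(x)=3+3x_1>0$. So the unique solution is $(0,2)$.

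For $x_2\ge x_1\ge0$ we have $\langle f(x),x\rangle\ge x_2-x_2^2$. At $x=(s,s)$ the value is $s+2s^2$. Hence $\Omega\cap\{x_2>x_1\}$ is open and closed in $\Omega$, and no exhaustion reaches the solution.

Now add a variable:
$$M=\begin{pmatrix}-1&2&-2\\2&-1&-2\\2&2&-1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\2\\1\end{pmatrix}. \tag{15}$$
For $x\ge0$, the inequality $f_1(x)\ge0$ implies $x_3<x_2$, and hence $f_3(x)>0$. So the unique solution is $z=(0,2,0)$. For every positive covering vector, Lemke's algorithm ends on the secondary ray along $e_1$.

However, $Q(x)=\|x\|^2-4x_1x_2$ is positive on $[z,e_3]\cup[e_3,e_1]$, and $\langle q,e_1\rangle<0$. By Theorem 4.1, some exhaustion leads to $z$ without branching. $\square$

Solvability of the LCP is NP-complete (Chung [3]). To determine the complexity of solvability by the basic theorem, we use two published results.

* Whether two rational points lie in the same component of a set defined by finitely many rational polynomial inequalities of degree at most two can be decided in polynomial space (Canny [2]).
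* Given a graph and $k\ge1$, call two independent sets of size at least $k$ *equivalent* if they are joined by a sequence of such sets, each obtained from the preceding one by adding or deleting a vertex. Deciding equivalence is PSPACE-complete (Ito et al. [9]; see also [10]).

The quadratic encoding below is in the spirit of Motzkin and Straus [13].

**Theorem 5.2.** *It is PSPACE-complete to decide, given rational $M$ and $q$, whether $LCP(q,M)$ has a bounded Browder set for some exhaustion of $\mathbf R^n_+$. Hardness persists when the problem has a unique solution, this solution is strictly complementary and is given in the input, and every positive instance satisfies the hypothesis of Theorem 4.1.*

**Proof.** By Lemma 2.1 and Theorem 3.4, the question is whether $\Omega_0$ contains a solution. The solution set is a union of polyhedra contained in $\Omega$, one for each complementarity pattern. Each nonempty one is connected and has a vertex of polynomial bit length. Enumerate the patterns, and test whether such a vertex is connected to $0$ in $\Omega$. This takes polynomial space.

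For hardness, take a graph with $m$ vertices and edge set $\mathcal E$, and independent sets $I_1,I_2$ of size at least $k$. For $y,y'\in\mathbf R^m_+$, put $\nu=k^{-1}\sum_iy_i$ and
$$Q_0(y,y')=\nu^2-4m^2\Big[\sum_{ij\in\mathcal E}y_iy_j+\sum_i(y_i+y_i'-\nu)^2\Big].$$

Suppose $(y,y')\ne0$ and $Q_0\ge0$. Then $\nu>0$, and $I(y)=\{i:y_i>\nu/(2m)\}$ is independent. Also $y_i\le\nu+\nu/(2m)$ for every $i$. Thus $k\le|I(y)|+\frac12$, and so $|I(y)|\ge k$. A small perturbation can only enlarge $I(y)$. Hence its equivalence class is locally constant on $\{Q_0\ge0\}\setminus\{0\}$.

Conversely, for an independent set $I$ of size at least $k$, let
$$Z_I=\{(y,y')\ge0:\ \operatorname{supp}y\subset I,\ \nu=1,\ y_i+y_i'=1\ \forall i\}.$$
This is a nonempty convex set on which $Q_0=1$ and $I(y)\subset I$. It increases with $I$. So equivalent independent sets give points in the same component of $\{Q_0>0\}$.

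Let $\zeta_j\in Z_{I_j}$ be the point with $y_i=k/|I_j|$ on $I_j$. Put $n=2m+2$, and define a symmetric rational matrix $N$ by
$$\langle Nx,x\rangle=Q_0(\Lambda x),\qquad\Lambda x=x_1\zeta_1+x_2\zeta_2+(x_3,\dots,x_n).$$
Then $N_{11}=N_{22}=1$. The map $\Lambda$ sends nonzero nonnegative vectors to nonzero nonnegative vectors. It therefore labels
$$Y=\{x\ge0:x\ne0,\ \langle Nx,x\rangle\ge0\}$$
by equivalence classes in a locally constant way, and $e_j$ receives the class of $I_j$. Moreover, $\Lambda$ is constant on $[e_j,(0,0,\zeta_j)]$. So if $I_1$ and $I_2$ are equivalent, then $e_1$ and $e_2$ are joined in $\{x\ge0:\langle Nx,x\rangle>0\}$.

If $N_{12}>-1$, then $[e_1,e_2]\subset Y$, so $I_1$ and $I_2$ are equivalent. In that case output (15). Otherwise put
$$b=-N_{12}\ge1,\qquad H=\max_{i,j}|N_{ij}|,\qquad\delta=\frac1{4H},\qquad L=H(H+1).$$
Let $J$ have entries $J_{i1}=J_{i2}=L$ and $J_{1i}=J_{2i}=-L$ for $i\ge3$, and zeros elsewhere. Output
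$$M=-N+J,\qquad q=(-\delta,1,\dots,1).$$
Since $J$ is skew-symmetric, $Q(x)=\langle Nx,x\rangle$.

If $x\ge0$ and $f_1(x)\ge0$, then $\sum_{i\ne2}x_i<bx_2\le Hx_2$. Hence $x_2>0$ and
$$f_i(x)\ge1+Lx_2-H(H+1)x_2=1,\qquad i\ge3.$$
A solution must therefore have $x_i=0$ for $i\ge3$ and $x_2=1+bx_1$. Then $f_1(x)=b-\delta+(b^2-1)x_1>0$, so $x_1=0$. The same calculations show that $z=e_2$ is a strictly complementary solution. It is thus the unique solution.

If $I_1$ and $I_2$ are equivalent, then $e_1\in P_z$ and $\langle q,e_1\rangle<0<\langle q,z\rangle$. So Theorem 4.1 applies.

Suppose they are not equivalent. Let $W\subset Y$ consist of the points with the label of $e_2$. Consider the convex set
$$U=\{x\ge0:x\ne0,\ \langle q,x\rangle\le0\}.$$
On $U$ we have $\sum_{i\ne1}x_i\le\delta x_1$, and so
$$Q(x)\ge x_1^2(1-2H\delta-H\delta^2)>0.$$
Thus $U\subset Y$. Since $e_1\in U$, the set $U$ is disjoint from $W$.

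The set $W$ is invariant under positive scaling, and its unit vectors form a compact set. Hence $\langle q,x\rangle\ge c\|x\|$ on $W$. The inequality $Q(x)\ge\langle q,x\rangle$ defining $\Omega$ then keeps $\Omega\cap W$ away from $0$, so $\Omega\cap W$ is closed. It is also open in $\Omega$, because $\Omega\setminus\{0\}\subset Y$. It contains $z$ and not $0$. Therefore $z\notin\Omega_0$. $\square$

Consequently, unless NP = PSPACE, the linear complementarity problems that have a bounded Browder set for some exhaustion cannot be characterized by polynomial-size certificates checkable in polynomial time.
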